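\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\pagestyle{plain}

\title{Polynomial-Time Instance-Based Trace Reconstruction for All Strings\\ at Low Deletion Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of deletion-channel traces is Levenshtein sufficient if the source $s$ is its only common supersequence of length $n$. Mazooji and Shomorony proposed to look for algorithms that succeed on each source as soon as its traces are likely to be sufficient, and gave a fast one for strings with a fixed number of long runs. We give a polynomial-time algorithm for all strings when the deletion probability $p$ is low. If $p\le\lceil\log nT\rceil^{-40}$, and $T\ge 20\log n/\log(1/p)$ traces are insufficient with probability $\cD\le1/2$, then the algorithm errs with probability at most $\cD+1/n$. The lower limit on $T$ costs at most a factor of $20$. The proof rests on a parameter $\kappa$ that measures the heaviest tandem repeat of $s$. Certainty requires at least $e^{\kappa}/2$ traces. We show that $O((1+\kappa)\log^9n)$ traces give reconstruction with high probability whenever $1+\kappa\le p^{-2}\lceil\log n\rceil^{-12}$. In this range $\Omega(\kappa)$ traces are also necessary, if only an upper bound on the length of $s$ is known. The case of constant $p\le 1/2$ remains open.
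\end{abstract}

\section{Introduction}

A trace of a string $s\in\{0,1\}^n$ is what remains after each bit is deleted independently with probability $p$. Trace reconstruction, which goes back to Levenshtein \cite{lev} and Batu et al.\ \cite{bkkm}, asks for $s$ given $T$ independent traces.

Much is now known on average and in the worst case. For fixed $p$, subpolynomially many traces suffice for a random string \cite{hppz}. Quasipolynomially many suffice for every string \cite{bvw}, even with quasipolynomial running time \cite{oaialg}, and polynomially many do not \cite{oailb}. Polynomial-time algorithms for all strings were found for $p\le n^{-1/2-\epsilon}$ \cite{bkkm}, then for $p\le n^{-1/3-\epsilon}$ \cite{low}, and recently for $p\le n^{-\epsilon}$ \cite{oaialg}. These worst-case guarantees ask for the same number of traces however easy the string is.

Mazooji and Shomorony \cite{ms} proposed a benchmark for individual strings. The \emph{Levenshtein difficulty} $\cD(s,T)$ is the probability that $T$ traces of $s$ are also consistent with another string of length $n$. An algorithm is \emph{Levenshtein efficient} if its error probability tends to zero whenever $\cD(s,T)$ does. Exhaustive search has this property but takes exponential time. They gave a fast Levenshtein efficient algorithm for strings made of a fixed number of runs of linear length. On those strings the benchmark allows exponentially many traces, a budget that the general algorithm of \cite{oaialg} now meets as well. What remains of their question concerns the strings on which the benchmark allows few traces, and these need not have any simple form.

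We answer the question for all strings when $p$ is at most an inverse polylogarithm. One polynomial-time algorithm has error probability at most $\cD(s,T)+1/n$ whenever $\cD(s,T)\le1/2$ and $T\ge20\log n/\log(1/p)$. No string has $\cD(s,T)\le1/2$ with $T<\log n/\log(1/p)$, so the restriction on $T$ loses at most a factor of $20$.

The proof also shows what governs the ordinary trace complexity of an individual string. We refine the repeat exponent of \cite{ms} to a parameter $\kappa(s)$. As long as $\kappa(s)$ is below $p^{-2}$ by a polylogarithmic factor, $1+\kappa(s)$ traces suffice up to logarithmic factors. Order $\kappa(s)$ traces are necessary if the exact length is not supplied. Since certainty needs at least $e^{\kappa(s)}/2$ traces, high probability costs at most about the logarithm of what certainty costs.

The closest algorithmic work is that of Chen et al.\ \cite{low}. They treat periodic and aperiodic parts of the source separately, and find the text after a periodic part by a vote. We use both ideas. They locate each periodic part in fresh traces, which requires $\sqrt{np}\ll1/p$. They point out that reusing traces would require preventing alignment errors from accumulating. Our main step does this: it follows one trace through arbitrarily many repeats, with error of order $\sqrt{1+\kappa(s)}$ up to logarithms. Aamand et al.\ \cite{aln} achieved a related alignment, at small constant $p$, for strings whose ones are well separated. They too first obtain coarse lengths and then refine them. Alignment by matching a known substring appears in \cite{hmpw}. Our unbiased reading of a short window is a variant of the substring estimators of \cite{smooth,density}.

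\section{Preliminaries}

We write $x(i,j]$ for the substring $x_{i+1}\cdots x_j$, and $x\preceq y$ if $x$ is a subsequence of $y$. A string has \emph{period} $r$ if symbols at distance $r$ agree. It is \emph{primitive} if it is not a power of a shorter string. A primitive string differs from each of its nontrivial rotations. We write $A^\infty$ for $AAA\cdots$ and $P_x$ for the law of a trace of $x$.

Logarithms are natural and $\ell=\lceil\log n\rceil$. All statements are for $n$ larger than an absolute constant. The deletion probability $p>0$ may depend on $n$ and is known. An arithmetic operation or a biased coin toss counts as one step.

\begin{defi}[\cite{ms}]
Traces of $s\in\{0,1\}^n$ are Levenshtein sufficient if $s$ is their only common supersequence of length $n$. The probability that $T$ independent traces are not sufficient is $\cD(s,T)$. An algorithm is Levenshtein efficient for $\{s_n\}$ and $\{T_n\}$ if $\cD(s_n,T_n)\to0$ implies that its error probability tends to zero.
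\end{defi}

\begin{defi}
For a primitive string $A$ and $f\ge1$, let
\[
\pi(A,f)=\Pr_{t\sim P_{A^f}}\big(t\not\preceq A^{f-1}\big).
\]
The mass of the repeat $A^f$ is $\mu(A,f)=-\log\pi(A,f)$. For $|s|\le n$, let $\kappa(s)$ be the largest mass of a substring $A^f$ of $s$ with $A$ primitive and $|A|<\ell$.
\end{defi}

Let $r=|A|<\ell$, $fr\le n$ and $p\le\ell^{-5}$. We will see that
\begin{equation}\label{eq:sandwich}
f\log\frac1{1-p^r}\le\mu(A,f)\le1+f(5\ell^2p)^r .
\end{equation}
The left side is the exponent in the lower bound of \cite{ms}.

\section{Main Results}

Our first result compares a polynomial-time algorithm with the Levenshtein difficulty, with no structural assumption on the source. Put
\[
T_0=\lceil20\log n/\log(1/p)\rceil .
\]

\begin{theorem}\label{thm:lev}
Let $p\le\lceil\log nT\rceil^{-40}$ and $T\ge T_0$, and let $\cA$ be Algorithm~\ref{alg:main}. It runs in time polynomial in $n$ and $T$. For every $s\in\{0,1\}^n$ with $\cD(s,T)\le1/2$, it returns a length-$n$ common supersequence of the traces with probability at least $1-1/n$. In particular,
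\[
\Pr({\rm error}\mid\cA,s,T)\le\cD(s,T)+1/n .
\]
\end{theorem}

The output can be checked against the traces. Running exhaustive search when the check fails lowers the error to at most $\cD(s,T)$, and this search is needed with probability at most $1/n$.

To cover very large $T$, we use the following case of the main theorem of the preprint \cite{oaialg}. There is a constant $c\ge 1$ such that, at deletion probability $1/2$, every string of known length $n$ can be reconstructed with probability at least $2/3$ using at most $\exp(\ell^c)$ traces and steps. Only the next corollary depends on this result.

\begin{cor}\label{cor:lev}
There are a constant $C_0$ and an algorithm running in time polynomial in $n$ and $T$ such that the following holds for $p\le\ell^{-C_0}$ and every sequence $\{s_n\}$.
\begin{enumerate}
\item The algorithm is Levenshtein efficient for all $T_n\ge T_0$, in particular for all $T_n\ge\log n$.
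\item For arbitrary $T_n$ with $\cD(s_n,T_n)\to0$, its error probability on $20T_n$ traces tends to zero.
\end{enumerate}
If $p\le n^{-\epsilon}$ for a fixed $\epsilon>0$, there is a polynomial-time algorithm that is Levenshtein efficient for all $\{s_n\}$ and $\{T_n\}$.
\end{cor}

The next two theorems concern reconstruction with high probability.

\begin{theorem}\label{thm:upper}
There are a constant $C_1$ and a polynomial-time algorithm, given $n$, $p$ and $T$ traces, with the following property. If $|s|\le n$,
\[
1+\kappa(s)\le p^{-2}\ell^{-12}\quad\text{and}\quad T\ge C_1(1+\kappa(s))\ell^9,
\]
then it returns $s$ with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\le\ell^{-5}$, $|s|\le n$ and $\kappa(s)\ge1$. Let $s'$ be $s$ with one copy of $A$ removed from a repeat $A^f$ attaining $\kappa(s)$. An algorithm that is correct with probability at least $2/3$ on both $s$ and $s'$, without being told the exact length, needs at least $\kappa(s)/576$ traces.
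\end{theorem}

The proviso on length cannot be dropped in general: a known length makes $0^n$ easy, as observed in \cite{ms}. The proof gives a bound for known length when $s$ has two heavy repeats whose lengths can be traded against each other.

\begin{cor}\label{cor:gap}
(1) If $|s|=n$, $p\le\lceil\log nT\rceil^{-7}$ and $\cD(s,T)\le1/2$, then $O(\ell^9\log2T)$ traces suffice to reconstruct $s$ in polynomial time with probability at least $1-1/n$.

(2) If $p\le n^{-1/3}\ell^{-5}$, then Theorem~\ref{thm:upper} applies to every string. Its trace bound is optimal for each string within a factor $O(\ell^9)$, in the sense of Theorem~\ref{thm:lower}.
\end{cor}

Algorithm~\ref{alg:main} first finds a \emph{skeleton}, which describes $s$ exactly except for the lengths of its long periodic stretches. With many traces, it obtains these lengths by averaging. With few traces, it uses the skeleton to reduce the search for a supersequence to a shortest-path problem of polynomial size. The parameter $K$ serves as an upper bound on $\kappa(s)$.

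\begin{algorithm}
\caption{Skeleton Reconstruction}\label{alg:main}
\KwData{$n$, $p$ and $T$ traces}
\KwResult{$\hat s$}
\eIf{$T<\ell^{10}$}{
$K\gets\ell$\;
find a skeleton from all traces (Lemma~\ref{lem:skel})\;
$\hat s\gets$ the supersequence of Lemma~\ref{lem:path}\;
}{
$K\gets\lfloor\min\{T/(C_1\ell^9),\,p^{-2}\ell^{-12},\,n\}\rfloor$\;
find a skeleton from $\ell$ traces (Lemma~\ref{lem:skel})\;
$\hat s\gets$ the output of Lemma~\ref{lem:len} on fresh traces\;
}
\end{algorithm}

\section{Concluding remarks}

At inverse-polylogarithmic deletion rates, the benchmark of \cite{ms} can be met in polynomial time on every string, up to a constant factor in the smallest range of $T$. The algorithm does not certify that its answer is unique, and we do not claim that $\kappa(s)$ determines $\cD(s,T)$. We have not optimized the powers of $\log n$.

Two gaps remain. The first is the factor $20$ for $T<T_0$. The second and larger one is the range of $p$ up to a constant, which is the setting of \cite{ms}. Fixed $p>1/2$ is easy. With probability $1-Te^{-\Omega(n)}$ all traces then have length at most $n/2$, so both alternating strings contain them. Hence $\cD(s,T)\le1/2$ forces $T=e^{\Omega(n)}$, and exhaustive search is polynomial in $T$. For fixed $p\le1/2$ our method does not apply, because it needs windows longer than the alignment error to be free of deletions most of the time.

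\section{Proof of Main Results}

We first record the only two consequences of small difficulty that we use.

\begin{lemma}\label{lem:basic}
(1) We have $\pi(A,f+f')\le\pi(A,f)\pi(A,f')$ and, with $r=|A|$, $(1-p)^{fr}\le\pi(A,f)\le(1-p^r)^f$.

(2) If $\cD(s,T)\le1/2$, then $\kappa(s)\le\log2T$ and $T\ge\log n/\log(1/p)$.
\end{lemma}

\begin{IEEEproof}
(1) If the trace of either part of $A^fA^{f'}$ fits in one copy fewer, so does the whole trace. Also $\pi(A,1)=1-p^r$, and a trace without deletions never fits in a shorter string.

(2) A common supersequence shorter than $n$ can be padded in several ways, so it rules out sufficiency. One exists if every trace of the heaviest repeat fits in one copy fewer, which has probability at least $1-Te^{-\kappa(s)}$. One also exists if some position is deleted in all traces, which has probability at least $1-\exp(-np^T)$.
\end{IEEEproof}

For Lemmas~\ref{lem:conc}--\ref{lem:path}, fix $s$ with $|s|\le n$ and an integer $K\ge1$ with
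\begin{equation}\label{eq:K}
\kappa(s)\le K\le\min\{n,\ p^{-2}\ell^{-12}\}.
\end{equation}
Set
\[
w=\lceil\ell^3\sqrt K\rceil,\quad W=13\ell w,\quad L=10W,\quad\eta=200p\ell L .
\]
Then $pL=O(\ell^{-2})$ and $\eta=O(1/\ell)$. Append infinitely many copies of a new symbol $\#$, never deleted, to $s$ and to each trace. For a trace $t$, let $\tau(i)$ be the number of retained positions among the first $i$. Let $\sigma(a)$ be the source position of $t_a$.

\emph{Checkpoints.} An \emph{anchor} is a string of length $L$ with no period at most $L/4$. Let $i_0=0$. If $i_j+5L>|s|$, stop and put $J=j$. Otherwise let $i_{j+1}$ be the least $i\ge i_j+2L$ such that $s(i,i+L]$ is an anchor. It exists because $i=|s|-L+1$ qualifies. Define
\[
Y_j=s(i_j,i_j+5L],\qquad Z_j=(i_j-L,i_j+5L].
\]
We call the interval $Z_j$ a \emph{zone}. Each position lies in at most three zones.

Step $j<J$ is \emph{short} if $i_{j+1}-i_j\le4L$, and \emph{long} otherwise. In a long step, every window $s(i,i+L]$ with $i_j+2L\le i<i_{j+1}$ has a period at most $L/4$. By the Fine--Wilf theorem \cite{fw}, a string of length at least $r+r'$ with periods $r$ and $r'$ has period $\gcd(r,r')$. Consecutive windows therefore have the same least period. So the restriction of $s$ to
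\[
I_j=(i_j+2L,\ i_{j+1}+L-1]
\]
is a prefix of $A_j^\infty$ for a primitive $A_j$ with $|A_j|\le L/4$, and position $i_{j+1}+L$ breaks the period. Put $\Delta_j=i_{j+1}-i_j-3L$.

The word $Y_j$ tells us whether $j=J$ and whether the step is short. It gives $i_{j+1}-i_j$ for a short step and $A_j$ for a long one. For a long step let $U_j$ be the length-$n$ prefix of $Y_j(0,2L]A_j^\infty$. Otherwise let $U_j$ be $Y_j$ without its $\#$ symbols. With $i_{J+1}=|s|$, each $s(i_j,i_{j+1}]$ is a prefix of $U_j$.

\emph{Measuring a periodic stretch.} Let $c_A(x)$ be the length of a shortest substring of $A^\infty$ that has $x$ as a subsequence, or $\infty$ if there is none. It is computed by greedy matching from each of the $|A|$ starting points. Splitting and joining substrings gives
\begin{equation}\label{eq:add}
c_A(x)+c_A(y)\le c_A(xy)\le c_A(x)+c_A(y)+|A| .
\end{equation}
If $|A|\ge\ell$, put $h_A(m)=m$. If $|A|<\ell$, let $h_A(m)$ be the mean of $c_A$ on a trace of the length-$m$ prefix of $A^\infty$. Since $c_A(x)\ge|x|$, in both cases
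\begin{equation}\label{eq:slope}
(1-p)k\le h_A(m+k)-h_A(m)\le k+\ell .
\end{equation}
The length of a trace fluctuates with all of its deletions. The next lemma says that the fluctuations of $c_A$ are controlled by the mass alone.

\begin{lemma}\label{lem:conc}
Let $A$ be primitive with $|A|\le L/4$. Let $x$ be a substring of both $s$ and $A^\infty$, and let $t\sim P_x$. Then $|c_A(t)-h_A(|x|)|\le w/20$ with probability at least $1-n^{-15}$.
\end{lemma}

For a long step write $c_j(u,v)=c_{A_j}(t(\tau(u),\tau(v)])$ and $h_j=h_{A_j}$. Call a trace \emph{regular} if its deletion pattern satisfies the following.
\begin{itemize}
\item[(R1)] There are fewer than $\ell$ deletions in any $\ell L$ consecutive positions, and in any union of at most $24\ell$ consecutive zones.
\item[(R2)] $|c_j(u,v)-h_j(v-u)|\le w/20$ for every long step $j$ and every $(u,v]\subseteq I_j$.
\end{itemize}
A set of $O(\ell L)$ positions contains $\ell$ deletions with probability at most $(O(pL))^\ell=n^{-\omega(1)}$. By Lemma~\ref{lem:conc} and a union bound, a trace is regular with probability at least $1-n^{-11}$.

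Call a trace \emph{clean at $j$} if it has no deletion in the zones $Z_k$ with $j-24\ell<k\le j+1$ and $0\le k\le J$. This fails with probability at most $150p\ell L$.

\begin{defi}
A skeleton of $s$ consists of $Y_0,\dots,Y_J$ and, for each long step, an integer $m_j$ with $|m_j-h_j(\Delta_j)|\le w/5$.
\end{defi}

Algorithm~\ref{alg:track} follows one trace along a skeleton. It predicts the position of the next checkpoint and then corrects the prediction by at most $2w$. This cap limits the harm done by a false match.

\begin{algorithm}
\caption{Track}\label{alg:track}
\KwData{a skeleton and a trace $t$}
\KwResult{predictions $a_j$ and corrected pointers $b_j$}
$a_0\gets0$, $b_0\gets0$\;
\For{$j=0,\dots,J-1$}{
\eIf{step $j$ is short}{$a_{j+1}\gets b_j+i_{j+1}-i_j$\;}
{$a_{j+1}\gets$ least $a$ with $c_{A_j}(t(b_j+3L,a])\ge m_j$\;}
$x\gets$ least index with $|x-a_{j+1}|\le W$ and $t(x,x+L]=Y_{j+1}(0,L]$, or $a_{j+1}$ if none\;
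$b_{j+1}\gets$ the point of $[a_{j+1}-2w,\,a_{j+1}+2w]$ nearest to $x$\;
}
\end{algorithm}

\begin{lemma}\label{lem:track}
For every skeleton and every regular trace, $a_j$ and $b_j$ are within $W$ of $\tau(i_j)$ for all $j\le J$. If the trace is clean at $j$, then $b_j=\tau(i_j)$ and, for $j<J$, $|a_{j+1}-\tau(i_{j+1})|\le w$.
\end{lemma}

The procedures in the next three lemmas are given $n$, $p$ and $K$. Each runs in polynomial time and fails with probability $O(n^{-3})$. On a failed run we stop it at its time bound.

\begin{lemma}\label{lem:skel}
A skeleton can be found from $N\le n$ traces, provided $(4\eta)^{N/2}\le n^{-5}$.
\end{lemma}

\begin{lemma}\label{lem:len}
Given a skeleton, $s$ can be found from $O(K\ell^9)$ fresh traces.
\end{lemma}

\begin{lemma}\label{lem:path}
Let $K=\ell$, $p\le\ell^{-40}$ and $T<\ell^{10}$. Given $T$ traces and a skeleton, which may depend on them, a length-$n$ common supersequence of the traces can be found.
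\end{lemma}

The lower bound uses the Hellinger distance, defined by $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

\begin{lemma}\label{lem:hell}
Let $p\le\ell^{-5}$, and let $A$ be primitive with $r=|A|<\ell$ and $fr\le n$. Then (\ref{eq:sandwich}) holds. If $\mu(A,f)\ge1$ and $1\le d\le\ell$, then
\[
H^2(P_{A^f},P_{A^{f\pm d}})\le64d^2/\mu(A,f).
\]
\end{lemma}

We now derive the main results.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Run the second branch of Algorithm~\ref{alg:main}. Lemma~\ref{lem:basic} gives $\kappa(s)\le2np\le n-1$, so the chosen $K$ is positive and satisfies (\ref{eq:K}). Since $\eta=O(1/\ell)$, Lemma~\ref{lem:skel} applies with $N=\ell$. For large $C_1$, enough traces remain for Lemma~\ref{lem:len}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lev}]
By Lemma~\ref{lem:basic}, $\kappa(s)\le\log2T$. If $T\ge\ell^{10}$, both hypotheses of Theorem~\ref{thm:upper} follow, and the algorithm returns $s$ with probability at least $1-1/n$.

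If $T<\ell^{10}$, then $K=\ell$ satisfies (\ref{eq:K}) and $4\eta\le\sqrt p$. Thus $(4\eta)^{T/2}\le p^{T/4}\le n^{-5}$, because $T\ge T_0$. Lemmas~\ref{lem:skel} and~\ref{lem:path} give a length-$n$ common supersequence. It equals $s$ whenever the traces are sufficient.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Adding a common prefix and suffix to two sources cannot increase the Hellinger distance of their traces. So $H^2(P_s,P_{s'})\le64/\kappa(s)$. The total variation distance between $T$-tuples of traces is at most $\sqrt T\,H(P_s,P_{s'})$, and it must be at least $1/3$.
\end{IEEEproof}

For known length, suppose $s$ has disjoint repeats $A^f$ and $B^{f'}$ as in Lemma~\ref{lem:hell}, each of mass at least $\mu\ge1$. Replace them by $A^{f+|B|}$ and $B^{f'-|A|}$. The length is unchanged. If the string changes, the same argument shows that telling the two apart takes $\Omega(\mu/\ell^2)$ traces.

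\begin{IEEEproof}[Proof of Corollaries~\ref{cor:lev} and \ref{cor:gap}]
Take $C_0=40(c+2)$. For $T_0\le T<\exp(\ell^{c+1})$, use Theorem~\ref{thm:lev}. For larger $T$, delete further bits to reach deletion probability $1/2$, run the algorithm of \cite{oaialg} on $O(\ell)$ batches, and take the majority answer. This proves part 1 of Corollary~\ref{cor:lev}. For part 2, Lemma~\ref{lem:basic} gives $20T\ge T_0$, and $\cD(s,20T)\le\cD(s,T)$. If $p\le n^{-\epsilon}$ and $T<T_0$, then $T\le20/\epsilon$. The usual dynamic program over tuples of prefixes then finds a shortest common supersequence in time $n^{O(1+1/\epsilon)}$, and this is $s$ when the traces are sufficient.

Corollary~\ref{cor:gap} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $\kappa(s)\le\log2T$ for (1) and $\kappa(s)\le2np$ for (2). When $\kappa(s)<1$, the lower bound in (2) is just that one trace is needed.
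\end{IEEEproof}

\section{Proof of Lemmas \ref{lem:conc}--\ref{lem:hell}}

We start with a deterministic observation used in Lemmas~\ref{lem:conc} and~\ref{lem:hell}. Let $A$ be primitive of length $r$, and let $z$ be its two-sided periodic extension. Call a deletion pattern on $z(u,v]$ \emph{sparse} if any $2\ell r$ consecutive positions contain fewer than $\ell$ deletions.

Fix an embedding of the trace of $z(u,v]$ into $z(x,\infty)$. For $u\le j\le v$, let $\psi(j)$ be the image of the last retained position in $(u,j]$, or $x$ if there is none. Define the \emph{lead} $d_j=j-\psi(j)$. If $j$ is deleted, then $d_j=d_{j-1}+1$. If $j$ is retained, then $d_j\le d_{j-1}$ and $z_j=z_{j-d_j}$.

Suppose $d_u\le\lambda<\lambda'\le d_v$ are integers with no multiple of $r$ strictly between them. Let $j_2$ be the first time the lead equals $\lambda'$, and $j_1$ the last earlier time it equals $\lambda$. These exist because upward steps have size one. We claim that, for a sparse pattern,
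\begin{equation}\label{eq:climb}
j_2-j_1\le2\ell r\qquad\text{and}\qquad\lambda'-\lambda<\ell .
\end{equation}
Between $j_1$ and $j_2$ the lead lies strictly between $\lambda$ and $\lambda'$. If $j_2-j_1>2\ell r$, cut $(j_1,j_1+2\ell r]$ into $2\ell$ blocks of length $r$. More than $\ell$ blocks have no deletion. The lead cannot be constant on such a block, since a rotation of $A$ would then equal a nontrivial rotation of itself. So the lead falls more than $\ell$ times and rises fewer than $\ell$ times. This gives $d_{j_1+2\ell r}<\lambda$, a contradiction. The second inequality follows from the first, since $(j_1,j_2]$ contains at least $\lambda'-\lambda$ deletions.

\subsection{Analysis of $c_A$ (Lemma~\ref{lem:conc})}

Let $r=|A|$. Define the \emph{deficit} of a piece of $x$ as its length minus the value of $c_A$ on its trace. The deficit is nonnegative, and it is subadditive by (\ref{eq:add}).

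Suppose first that $r\ge\ell$. Since $2\ell r\le\ell L$, the pattern is sparse with probability $1-n^{-\omega(1)}$. Write $x=z(u,v]$ and embed $t$ in a substring of length $c_A(t)$. Then $d_v-d_u$ is at least the deficit of $x$. Assume $d_v-d_u\ge2\ell$. Let $\lambda$ be a multiple of $r$ in $(d_u,d_u+\ell)$ if there is one, and $\lambda=d_u$ otherwise. Then $\lambda'=\lambda+\ell$ contradicts (\ref{eq:climb}). Hence the deficit is below $2\ell\le w/20$.

Now let $r<\ell$. Write $x=x'A^fx''$ with $|x'|+|x''|<2r$. By (\ref{eq:add}) and (\ref{eq:slope}), removing $x'$ and $x''$ changes $c_A(t)$ and $h_A(|x|)$ by $O(\ell)$. It remains to show that $X$, the value of $c_A$ on the trace of $A^f$, is within $w/30$ of its mean.

Cut $A^f$ into at most $2K$ groups of at most $g=\max\{1,\lfloor f/K\rfloor\}$ copies. We claim that each group has deficit $O(\ell^2)$ except with probability $n^{-22}$. This is trivial if $g=1$. Otherwise Lemma~\ref{lem:basic} gives
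\[
\pi(A,g)^K\ge\pi(A,f)\ge e^{-K},
\]
so $\pi(A,g)\ge1/e$. Scan the group one copy at a time. End the current \emph{epoch} as soon as the trace of its $k$ copies fits in $A^{k-1}$, and then begin a new one. Given the past, an epoch is completed within the group with probability at most $1-1/e$. So at most $50\ell$ epochs are completed, except with probability $(1-1/e)^{50\ell}\le n^{-22}$.

Every substring of $A^\infty$ of length at most $(k-2)r$ occurs in $A^{k-1}$. Hence $k$ copies whose trace does not fit in $A^{k-1}$ have deficit below $2r$. Adding the last copy, every epoch has deficit below $3r$. The claim follows by subadditivity.

Condition on this bound for every group. The groups remain independent. The excluded event has probability at most $2n^{-21}$, so the mean of $X$ moves by $o(1)$. By (\ref{eq:add}), changing the pattern in one group now changes $X$ by $O(\ell^2)$. McDiarmid's inequality \cite{mcd} bounds the probability of a deviation of $w/40$ by
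\[
2\exp\big(-\Omega(w^2/(K\ell^4))\big)=\exp(-\Omega(\ell^2)).
\]
This proves Lemma~\ref{lem:conc}.

\subsection{Analysis of Track (Lemma~\ref{lem:track})}

By (R1), if $|v-i|\le5L$ or $|\tau(v)-\tau(i)|\le5L$, then
\begin{equation}\label{eq:local}
|(v-i)-(\tau(v)-\tau(i))|<\ell .
\end{equation}
Let $\xi_j=b_j-\tau(i_j)$. We prove $|\xi_j|\le12\ell w$ by induction, starting from $\xi_0=0$. Assuming this bound at $j$, we first show
\begin{equation}\label{eq:pred}
|a_{j+1}-\tau(i_{j+1})-\xi_j|\le w .
\end{equation}
For a short step this is (\ref{eq:local}). For a long step, put $u=\sigma(b_j+3L)$ and $k=\lceil w/2\rceil$. By (\ref{eq:local}), $u$ is within $\ell$ of $i_j+3L+\xi_j$, so $(u,u+\Delta_j+k]\subseteq I_j$. Since $(1-p)k-w/20>w/5$, (R2) and (\ref{eq:slope}) give
\begin{equation}\label{eq:bracket}
c_j(u,u+\Delta_j-k)<m_j\le c_j(u,u+\Delta_j+k).
\end{equation}
Thus $\sigma(a_{j+1})$ is within $k$ of $u+\Delta_j$, and so within $k+\ell$ of $i_{j+1}+\xi_j$. Another use of (\ref{eq:local}) gives (\ref{eq:pred}). In particular $|a_{j+1}-\tau(i_{j+1})|\le W$.

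If $Z_{j+1}$ has no deletion, then $x=\tau(i_{j+1})$ is a match in the search range. It is the only one, since a second match would give the anchor a period at most $2W\le L/4$. In this case
\[
|\xi_{j+1}|\le\max\{0,|\xi_j|-w\}.
\]
In every case $|\xi_{j+1}|\le|\xi_j|+3w$.

Let $D_k$ count the zones with a deletion among the $k$ zones ending with $Z_{j+1}$. Unrolling the recursion gives
\[
|\xi_{j+1}|\le w\max_{0\le k\le j+1}(4D_k-k).
\]
A deletion lies in at most three zones, so (R1) gives $D_k\le3\ell\lceil k/(24\ell)\rceil$. Hence $4D_k-k\le12\ell-k/2$, which completes the induction.

If the last $24\ell$ zones have no deletion, then $D_k=0$ for $k\le24\ell$, while $12\ell-k/2\le0$ for larger $k$. The error is then zero. With (\ref{eq:pred}), this proves the statement about clean traces.

\subsection{Analysis of the skeleton (Lemma~\ref{lem:skel})}

We build the skeleton from left to right while running Track on all $N$ traces. Take $Y_0$ to be the majority value of $t(0,5L]$, and stop when $Y_j$ contains $\#$. For a short step, take $Y_{j+1}$ to be the majority value of $t(a_{j+1},a_{j+1}+5L]$.

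For a long step, let $a(m)$ be the prediction that Track would make with $m_j=m$. A trace \emph{objects} to $m$ if $t(a(m),a(m)+L]$ is not a substring of $A_j^\infty$. Let $m_j$ be the least $m\in[1,2n]$ to which a majority objects. Each trace then finds the least $x\ge a_{j+1}-w$ for which $t(x,x+L]$ is an anchor, if there is one, and votes for $t(x,x+5L]$. The majority value is $Y_{j+1}$.

For the analysis of a long step, put $u=i_j+3L$ and let $v(m)$ be the least $v$ with $c_j(u,v)\ge m$. This is a stopping time for the deletion pattern. Call a trace \emph{bad at $(j,m)$} if it is not clean at $j$, or if the step is long and it has a deletion in $(v(m),v(m)+L]$. This event has probability at most $\eta$. It is defined without reference to the algorithm, so it is independent across traces. Half of the traces are bad at $(j,m)$ with probability at most $(4\eta)^{N/2}\le n^{-5}$. Except with probability $O(n^{-3})$, all traces are therefore regular and a majority is not bad at each $(j,m)$. Assume this.

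Suppose the skeleton is correct up to $Y_j$. Lemma~\ref{lem:track} is deterministic, so it applies to the part already built. Clean traces vote correctly for $Y_0$ and after a short step. In a long step, a trace that is not bad at $(j,m)$ has $b_j+3L=\tau(u)$, and the window it inspects is $s(v(m),v(m)+L]$.

If $m\le h_j(\Delta_j)-w/10$, then (R2) and (\ref{eq:slope}) give $c_j(u,i_{j+1}-1)\ge m$. The window then lies in $I_j$, and the trace does not object. If $m=\lfloor h_j(\Delta_j)+w/5\rfloor$, then (R2) and (\ref{eq:bracket}) give $i_{j+1}<v(m)\le i_{j+1}+w$. The window then contains positions $i_{j+1}+L-|A_j|$ and $i_{j+1}+L$, which carry different symbols, so the trace objects. Hence $|m_j-h_j(\Delta_j)|\le w/5$.

By Lemma~\ref{lem:track}, a clean trace now has $|a_{j+1}-\tau(i_{j+1})|\le w$, and it contains an exact copy of the zone $Z_{j+1}$. No window $s(i,i+L]$ with $i_{j+1}-2w\le i<i_{j+1}$ is an anchor. So this trace finds $x=\tau(i_{j+1})$ and votes for $Y_{j+1}$.

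\subsection{Analysis of the lengths (Lemma~\ref{lem:len})}

Fix the skeleton. It suffices to find $i_{j+1}$ for each long step, given $s(0,i_j]$. Run Track on a fresh trace, and put $a=a_{j+1}$ and $V=\sigma(a)$.

The correction at checkpoint $k$ reads no further than $a_k+W+L<a_{k+1}$. So $a$ is found without reading beyond $t_a$, and $V$ is a stopping time. Let $\cE$ be the event $|V-i_{j+1}|\le2W$. It holds for every regular trace, by Lemma~\ref{lem:track} and (\ref{eq:local}). Put $\tilde V=V$ on $\cE$ and $\tilde V=i_{j+1}$ otherwise.

For a word $y$ of length $2L$, let $\phi(y)$ be the length of its longest prefix that is a substring of $A_j^\infty$. On $\cE$,
\begin{equation}\label{eq:phi}
\phi(s(V,V+2L])=i_{j+1}+L-1-V .
\end{equation}
We estimate the left side without bias. Let $\theta=p/(1-p)$. Draw independent integers $G_1,\dots,G_{2L}\ge1$ with $\Pr(G_i=k)=(1-\theta)\theta^{k-1}$, and let $S_i=G_1+\dots+G_i$. Define
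\[
\Phi=\frac{(-1)^{S_{2L}-2L}}{(1-2p)^{2L}}\,\phi(t_{a+S_1}\cdots t_{a+S_{2L}}).
\]
Since $pL=o(1)$, we have $|\Phi|\le3L$. The appendix shows that
\begin{equation}\label{eq:unbiased}
\E[\Phi\mid V]=\phi(s(V,V+2L]).
\end{equation}
As $\Pr(\cE)\ge1-n^{-11}$, equations (\ref{eq:phi}) and (\ref{eq:unbiased}) give
\begin{equation}\label{eq:final}
i_{j+1}=\E\Phi+\E\tilde V-L+1+o(1).
\end{equation}

We estimate $\E\tilde V$ by simulation. The known string $s(0,i_j]U_j$ agrees with $s$ through position $i_{j+1}+L-1$. Generate a trace of it, run Track, and record the source position of $a_{j+1}$. If the deletion patterns are coupled on the common prefix, the recorded value equals $\tilde V$ on $\cE$. So each simulation gives an independent copy of $\tilde V$, except with probability $n^{-11}$.

Both $\Phi$ and $\tilde V$ lie in intervals of length $O(L)$. By Hoeffding's inequality, $O(L^2\ell)=O(K\ell^9)$ samples estimate each mean within $1/5$, except with probability $O(n^{-4})$. Rounding (\ref{eq:final}) gives $i_{j+1}$. The definition of $\Phi$ uses only the skeleton, so the same fresh traces serve all steps by a union bound.

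\subsection{Analysis of the supersequence search (Lemma~\ref{lem:path})}

Run Track on the traces $t^1,\dots,t^T$. Here $T\eta\le p\ell^{16}\le\sqrt p$. Put $R=\lceil6\log n/\log(1/p)\rceil+1$, and let $R'=\lceil 4R/3\rceil$. At least $R'$ traces fail to be clean at a given $j$ with probability at most $(T\eta)^{R'}\le n^{-4}$. So, except with probability $O(n^{-3})$, all traces are regular and fewer than $R'$ are unclean at each $j$. This event does not involve the skeleton.

Build a layered graph whose vertices are vectors $x$ with $0\le x_k\le|t^k|$, where $|t^k|$ is the unpadded length. Layer $0$ is the zero vector, and layer $J+1$ is the vector of trace lengths. For $1\le j\le J$, layer $j$ consists of the vectors obtained from $(b_j^1,\dots,b_j^T)$ by changing at most $R'$ coordinates, each by at most $W$. Since $\log(1/p)\ge40\log\ell$, its size is at most
\[
(T(2W+1))^{R'}\le\ell^{15R'}\le n^4 .
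\]
Join $x$ in layer $j$ to $x'\ge x$ in layer $j+1$ if some prefix of $U_j$ is a supersequence of every $t^k(x_k,x'_k]$. Label the edge with the shortest such prefix.

The labels of any path from the first layer to the last concatenate to a common supersequence. By Lemma~\ref{lem:track}, the true vector $(\tau^k(i_j))_k$ lies in layer $j$. These vectors form a path whose $j$th label is no longer than $s(i_j,i_{j+1}]$. A shortest path therefore gives a common supersequence of length at most $n$, which we pad to length $n$.

\subsection{Analysis of a single repeat (Lemma~\ref{lem:hell})}

Put $g=4\ell+2$, $\rho=1-\pi(A,g)$ and $\mu=\mu(A,f)$. Saving a copy takes at least $r$ deletions, so
\[
p^r\le\rho\le(grp)^r=o(1).
\]

\emph{Mass is created locally.} Suppose the pattern on $A^f=z(0,fr]$ is sparse and its trace fits in $A^{f-1}$. The lead then climbs from $0$ to at least $r$. Apply (\ref{eq:climb}) with $\lambda=0$ and $\lambda'=r$. It gives an interval $(j_1,j_2]$ that meets at most $g/2$ copies of $A$ and whose trace fits in $z(j_1,j_2-r]$. Any group of consecutive copies covering this interval has a trace that fits in one copy fewer: keep the earlier symbols in place and shift the later ones by $r$.

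Consider the $\lceil2f/g\rceil$ groups of $g$ copies that start at multiples of $g/2$, truncated at the end of $A^f$. One of them covers the interval. So if the pattern is sparse and no group saves a copy, the trace does not fit in $A^{f-1}$. All these events are decreasing in the set of deletions, and sparsity has probability $1-o(1)$. Harris's inequality \cite{harris} gives
\[
\pi(A,f)\ge(1-o(1))(1-\rho)^{\lceil2f/g\rceil},
\]
and hence
\begin{equation}\label{eq:rho}
\mu\le\tfrac12+4f\rho/g .
\end{equation}
With Lemma~\ref{lem:basic}, this proves (\ref{eq:sandwich}). From now on $\mu\ge1$, so $f\rho/g\ge\mu/8$ and $f\ge2\ell$.

\emph{Two neighboring lengths overlap.} Let
\[
\beta=\sum_y\min\{P_{A^g}(y),P_{A^{g-1}}(y)\}.
\]
Suppose $y\preceq A^{g-1}$ has length $gr-k$ with $k\le2r$. Since $(gr)^2p\le1$,
\begin{align*}
P_{A^g}(y)&\le(gr)^{2r}p^k(1-p)^{|y|}\\
&\le p^{k-r}(1-p)^{|y|}\le P_{A^{g-1}}(y).
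\end{align*}
More than $2r$ deletions occur in $A^g$ with probability at most $(grp)^{2r+1}\le p^r/2\le\rho/2$. Thus $\beta\ge\rho/2$.

\emph{The overlap hides a binomial shift.} The following decomposition is in the spirit of Mineka's coupling \cite{mineka}. Let $M=\lfloor f/(2g)\rfloor$. Draw $M$ independent pairs $(\nu_i,y_i)$, with $\nu_i$ uniform on $\{g-1,g\}$ and $y_i\sim P_{A^{\nu_i}}$. Put $S=\sum_i\nu_i$. For any $f'\ge f/2$, the string $y_1\cdots y_M$ followed by a trace of $A^{f'-S}$ has law $P_{A^{f'}}$.

The law of each pair has a mixture component of weight $\beta$ in which $\nu_i$ is uniform and independent of $y_i$. Let $Q\sim\Bin(M,\beta)$ count the pairs drawn from this component. Condition on which pairs these are, on all $y_i$, and on the other $\nu_i$. Then $S$ is a constant plus a $\Bin(Q,1/2)$ variable. Replacing $f$ by $f\pm d$ shifts the remaining exponent by $d$. The appendix shows that
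\begin{equation}\label{eq:bin}
H^2\big(\Bin(Q,\tfrac12),\,1+\Bin(Q,\tfrac12)\big)\le\frac2{Q+1}.
\end{equation}
By data processing and the triangle inequality,
\begin{align*}
H^2(P_{A^f},P_{A^{f\pm d}})&\le\E\frac{2d^2}{Q+1}\le\frac{2d^2}{(M+1)\beta}\\
&\le\frac{8d^2g}{f\rho}\le\frac{64d^2}{\mu}.
\end{align*}
This proves Lemma~\ref{lem:hell}.

\section{Appendix}

\subsection{Proof of (\ref{eq:unbiased})}

Deleting symbols of the infinite padding does not change the padded trace, so here we let the channel act on the padding too. Given $V$, the gaps between later retained positions are independent, with generating function
\[
\Gamma(x)=\frac{(1-p)x}{1-px}.
\]
In $\E\Phi$, a jump of $k$ trace symbols carries the signed weight
\[
\frac{(1-\theta)(-\theta)^{k-1}}{1-2p}=\frac{(-\theta)^{k-1}}{1-p}.
\]
The signed generating function of the source distance covered by one jump is therefore
\[
\sum_{k\ge1}\frac{(-\theta)^{k-1}}{1-p}\Gamma(x)^k=\frac{\Gamma(x)}{1-p+p\Gamma(x)}=x .
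\]
All sums converge absolutely because $\theta<1$. The $2L$ jumps are independent, so the signed law of the source positions read is the point mass at $(V+1,\dots,V+2L)$.

\subsection{Proof of (\ref{eq:bin})}

Fix $Q$, and let $P$ and $P'$ be the two laws. Their average is the law of $X\sim\Bin(Q+1,1/2)$, and
\[
\frac{P(x)-P'(x)}{P(x)+P'(x)}=\frac{Q+1-2x}{Q+1}.
\]
Therefore
\begin{align*}
H^2(P,P')&\le\sum_x\frac{(P(x)-P'(x))^2}{P(x)+P'(x)}\\
&=\frac{2\,\E(Q+1-2X)^2}{(Q+1)^2}=\frac2{Q+1}.
\end{align*}

\end{document}
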